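\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Suf}{\mathbf{Suf}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\star}}
\newcommand{\Ns}{N_{\star}}
\newcommand{\fB}{f_A^{\mathrm{Bayes}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{On the Limits of Learning Group Sufficiency\\ from Many Small Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well group sufficiency can be learned from $k$ equally weighted subgroups with $m\ge2$ samples each, when labels are binary and the predictor does not see the subgroup. Suppose that some predictor on a $d$-point input space has sufficiency gap at most $\eta\in(0,1/4]$, and that $k$ exceeds a fixed polynomial in $dm/\eta$. For all $d\ge7$, we determine up to absolute constants how far above $\eta$ the gap of a learned predictor must lie in the worst case. For large $d$ this excess is
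\[
\min\Big\{M^{-1/3},\ \max\big\{(\eta^2/M)^{1/5},\,(\eta/M)^{1/3}\big\}\Big\},
\qquad M=m\cdot\min\{m,\log k\}.
\]
Additional subgroups therefore help only logarithmically, and eventually not at all. With arbitrarily many subgroups, large $d$ and $\eta\ge m^{-2/3}$, the excess is of order $m^{-2/3}$. The lower bound applies to every learner, including those that output randomized scores. The matching algorithm also preserves accuracy, but it is not computationally efficient.
\end{abstract}

\section{Introduction}
A risk score should mean the same thing for everyone who receives it. \emph{Group sufficiency} \cite{chouldechova,liu} expresses this requirement: given the score $f(X)$, the expected label $Y$ should not depend on the subgroup $A$. Its violation is measured by the group sufficiency gap $\Suf_f$.

Shui et al.~\cite{shui} study this criterion when there are \emph{many subgroups with few samples each}, for instance when every user of a service is a subgroup. Their method rests on the inequality
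\begin{equation}\label{eq:shui}
\Suf_f\le 4\,\E\,|f(X)-\fB(X)|,\qquad \fB(X)=\E[Y|X,A],
\end{equation}
and seeks one predictor close to all the subgroup Bayes predictors. They note that the confidence term of their generalization bound vanishes as the number of subgroups grows, even if each subgroup stays small. They also note a limitation: when the Bayes predictors differ, more data per subgroup would be needed.

The right side of \eqref{eq:shui} can be far above the best possible gap. Let $X$ be a fair bit, with $Y=X$ in half of the subgroups and $Y=1-X$ in the others. The right side equals $2$ for every $f$, yet a constant predictor has gap zero. The strongest improvement of \eqref{eq:shui} would thus be a learner that matches the \emph{best gap of any predictor}. How close to this can one come with $m$ samples per subgroup, and can a large number $k$ of subgroups make up for a small $m$?

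We answer both questions up to absolute constants, for finite input spaces and at least polynomially many subgroups. Let $\eta$ bound the best gap, and let $\es$ be the rate in Definition~\ref{def:rate}. Our contributions are the following.

\textbf{Lower bound for all learners}\quad
No learner can guarantee a gap below $\eta+c\,\es$ (Theorem~\ref{thm:lower}), and $\es$ does not tend to zero as $k\to\infty$. In the hard instances, the Bayes predictors are on average within $\eta+O(\es)$ of one known function. On these instances no algorithm improves on the guarantee \eqref{eq:shui} by more than a constant factor, although the best gap can be smaller by an arbitrarily large factor.

\textbf{Matching algorithm}\quad
A gap of $\eta+C\es$ is achievable without any similarity assumption on the Bayes predictors (Theorem~\ref{thm:upper}). The squared loss of the output exceeds that of the most accurate predictor with gap at most $\eta$ by only $O(\es^2)$.

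\textbf{Samples needed per subgroup}\quad
For $\eps\le\eta$ and an input space of at least $1/\eps$ points, an excess of order $\eps$ is achievable exactly when $m$ is at least of order $\max\{\eps^{-3/2},\,\eps^{-3}/\log k\}$. For smaller $\eta$ there are two further regimes (Table~\ref{tab:rates}).

\section{Related Work}
\textbf{Group sufficiency}\quad
Liu et al.~\cite{liu} introduced the sufficiency gap and bounded it by the excess risk over $\fB$. Inequality \eqref{eq:shui} follows their approach. They also proved a lower bound of order $n^{-1/2}$ for linear scores learned from $n$ samples. Our lower bound places no restriction on the score and persists as the total sample size $km$ tends to infinity. Benger and Ligett~\cite{benger} characterize optimal sufficient classifiers that may use group membership. Monteiro Paes et al.~\cite{paes} study the cost of auditing a given model across many groups.

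\textbf{Multicalibration}\quad
In multicalibration \cite{hebert} the groups are functions of $X$, so $\E[Y|X]$ has zero error. Collina et al.~\cite{collina} showed that its sample complexity is $\widetilde\Theta(\eps^{-3})$ for polynomially many groups. Their hard instance is a staircase of label rates, with groups that prevent the learner from merging steps. We use the same device. In our setting $A$ is not a function of $X$, the best gap can be positive, and the learner must find out which inputs to pool.

\textbf{Populations with few samples per member}\quad
Learning the distribution of the biases of $k$ coins from $m$ tosses each is well studied \cite{li,tian,vinayak}. For large $k$, the optimal Wasserstein error is $\max\{1/m,1/\sqrt{m\log k}\}$ \cite{tian,vinayak}, which is $M^{-1/2}$ in our notation. The quantity $M$ comes from this line of work. Coins correspond to a one-point input space, where all predictors have the same gap, so these results do not by themselves bound the error of a learner. Our worst-case rate $M^{-1/3}$ is polynomially larger.

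\textbf{Non-smooth functionals}\quad
We use the method of polynomial approximation and moment matching \cite{lepski,cai}. The square-root factorization in Lemma~\ref{lem:poly} is an idea of Jiao et al.~\cite{jiao}. Lemma~\ref{lem:unbiased} is a two-variable analogue of a coefficient bound in \cite{vinayak}, which we derive from the known spectrum of the Bernstein--Durrmeyer operator \cite{derriennic}. The two branches of our rate for small $\eta$ parallel those that Canonne et al.~\cite{canonne} found for tolerant testing of a single distribution. The main ingredients we add are a family of instances in which \emph{every} good predictor reveals a hidden bit, and a moment-matching construction for these instances that becomes exact at sample size $m$.

\section{Preliminaries}
Let $(X,Y,A)\sim\D$, where $X\in\calX$, $Y\in\{0,1\}$, and $A$ is uniform on $\{1,\dots,k\}$. Write $\D_a$ for the law of $(X,Y)$ given $A=a$. As in \cite{shui}, a learner receives $m$ independent samples from each $\D_a$ and returns a predictor $f:\calX\to[0,1]$. The learner may use randomness. We measure accuracy by $\calL(f)=\E(Y-f(X))^2$.

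\begin{definition}[Group sufficiency gap \cite{liu,shui}]
The gap of a predictor $f$ is
\[
\Suf_f=\E\,\big|\E[Y|f(X)]-\E[Y|f(X),A]\big|.
\]
The best gap is $\Suf^\star(\D)=\inf_f\Suf_f$, taken over deterministic predictors.
\end{definition}

In the lower bound we also allow the output to be a \emph{randomized score}, drawn from a distribution that depends only on $X$. For a measure $\Lambda$ on $\calX\times\{0,1\}$, a weight function $\omega\ge0$ on $\calX$ and $v\in[0,1]$, define the residual
\[
\res(\Lambda;\omega,v)=\int\omega(x)(y-v)\,d\Lambda(x,y).
\]
Let $\omega^s(x)$ be the probability that $x$ receives the score $s$, and let $v_s=\E[Y|f(X)=s]$. Then
\begin{equation}\label{eq:gap}
\Suf_f=\sum_s\frac1k\sum_a|\res(\D_a;\omega^s,v_s)|,\qquad \sum_s\omega^s(x)=1 .
\end{equation}
For a randomized score on a finite $\calX$ that is not discrete, read $\omega^s(x)$ as a density and $\sum_s$ as an integral.

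\begin{definition}[Rate]\label{def:rate}
Given $d,k,m,\eta$, let $M=m\min\{m,\log k\}$. For real $N>0$, let
\[
b(N)=\max\{\sqrt{N/M},\,N/M\},\qquad \rho(N)=\min\{b(N),\sqrt{\eta\,b(N)}\}.
\]
Finally, let
\[
\psi=\min\Big\{M^{-1/3},\ \max\big\{(\eta^2/M)^{1/5},(\eta/M)^{1/3}\big\}\Big\},
\qquad \es=\min\{\psi,\rho(d)\}.
\]
\end{definition}

Intuitively, $\rho(N)$ is the uncertainty about the gap of a predictor with $N$ score levels, and $1/N$ is the cost of rounding to $N$ levels. The two balance at $N=1/\psi$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Throughout we assume
\begin{equation}\label{eq:assume}
d\ge7,\qquad m\ge2,\qquad 0<\eta\le1/4,\qquad k\ge(dm/\eta)^{C_0},
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

The function $\rho$ is increasing, and $\rho(tN)\le t\rho(N)$ for $t\ge1$. Solving $\rho(1/x)=x$ on each branch gives $x=\psi$. Hence $\Ns:=\min\{d,1/\psi\}\ge1$ satisfies
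\begin{equation}\label{eq:ratefacts}
\sqrt\eta/m\le\rho(1)\le\rho(\Ns)=\es\le1/\Ns .
\end{equation}

\section{Lower bound of group sufficiency gap}
\begin{theorem}\label{thm:lower}
Assume \eqref{eq:assume} and $|\calX|=d$. There is a predictor $f_0$, depending only on $d,k,m,\eta$, with the following property. For every learner, even one that knows $\eta$ and outputs a randomized score $\hat f$, there is a distribution $\D$ such that:
\begin{enumerate}
\item[(i)] $\Suf^\star(\D)\le\eta$;
\item[(ii)] $\Suf_{\hat f}\ge\eta+c\,\es$ with probability at least $0.4$;
\item[(iii)] $\E|f_0(X)-\fB(X)|\le\eta+C\es$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The inputs lie on a path along which the label rate slowly increases. One family of subgroups, the \emph{anchors}, is calibrated when neighboring inputs are paired and penalizes wider pooling. The path has two such pairings, along the even edges and along the odd edges, and the anchors accept both.

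A second family, the \emph{hidden} subgroups, decides which pairing is fair. On edges of one parity, they have frequent small label imbalances. On the other edges the imbalances are rare and larger, with a smaller absolute mean. The two patterns have the same low-order moments, so the learner cannot tell which parity is which.

\textbf{Consequence for the bound of Shui et al.}\quad
By (iii), inequality \eqref{eq:shui} certifies a gap of at most $4(\eta+C\es)$ for $f_0$. By (ii), no learner reliably does better by more than a constant factor. Now fix $m$ and let $\eta\to0$, with $d\ge1/\psi$ and $k$ as in \eqref{eq:assume}. Then $\es/\eta\ge(\eta m)^{-2/3}\to\infty$. So for fixed $m$, no learner can replace the right side of \eqref{eq:shui} by a constant multiple of $\Suf^\star(\D)$ plus a term that vanishes as $k\to\infty$.

\section{Matching Approach}
\subsection{Estimating the gap from limited samples}
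Fix a set $I\subseteq\calX$ and a function $g:\calX\to[0,1]$. In a given subgroup, let $p_+$ and $p_-$ be the expectations of the positive and negative parts of $(Y-g(X))\mathbf 1\{X\in I\}$. The pair $(p_+,p_-)$ lies in the triangle $\triangle=\{p_\pm\ge0,\ p_++p_-\le1\}$.

The gap is built from terms $|p_+-p_-|$. Plug-in estimates of these terms are biased, and averaging over subgroups does not remove the bias. We replace the absolute value by a polynomial that lies below it, and estimate that polynomial without bias.

\begin{lemma}\label{lem:poly}
Let $n$ be a positive odd integer and $\theta=240/n$. There is a polynomial $F$ of degree at most $4n-2$ such that on $\triangle$, with $z=p_+-p_-$,
\[
\frac{z^2}{|z|+3\theta\sqrt{p_++p_-}+2\theta^2}\le F(p_+,p_-)\le|z| .
\]
\end{lemma}

\begin{lemma}\label{lem:unbiased}
Let $2\le\ell\le m/2+1$, and let $F$ be a polynomial of degree at most $\ell$ with $|F|\le1$ on $\triangle$. From $m$ independent symbols with law $(p_+,p_-,1-p_+-p_-)$, one can form an unbiased estimator $U$ of $F(p_+,p_-)$ with $|U|\le2m\,e^{4\ell^2/m}$.
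\end{lemma}

Averaging over $k$ subgroups controls an estimator whose size is a small power of $k$. We can therefore afford a degree of order $\sqrt M$.

\subsection{Proposed algorithm}
Let $\calF$ be a class of at most $d^d$ predictors on an arbitrary space $\calX$, each taking at most $d$ values. A \emph{candidate} is a pair $(f,g)$, where $f\in\calF$ and $g$ is a function of $f$ with values in $\{0,1/k,\dots,1\}$. Its cells $I_1,\dots,I_N$, some possibly empty, are defined as follows.
\begin{itemize}
\item If $d\le1/\psi$, let $N=d$ and $\gamma=0$. The cells are the level sets of $f$.
\item Otherwise, let $N=\lceil1/\psi\rceil$ and $\gamma=1/N$. The cells are the preimages under $g$ of $N$ intervals of length $\gamma$ that partition $[0,1]$.
\end{itemize}
In both cases $g$ varies by at most $\gamma$ on each cell, and
\begin{equation}\label{eq:cells}
N\le d,\qquad \gamma\le\es,\qquad \rho(N)\le2\es .
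\end{equation}
To each candidate we attach a predictor $\bar g$ whose level sets are the nonempty cells and which satisfies $|\bar g-g|\le\gamma+1/k$.

Let $W_j=(Y-g(X))\mathbf 1\{X\in I_j\}$. Let $F$ and $U$ be given by the two lemmas, with $\ell=4n-2$ and $n$ the largest odd integer not exceeding $\max\{1,\sqrt M/24\}$.

\begin{algorithm}[h]
\caption{Learning with gap tolerance $\eta$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\calF$, tolerance $\eta$, and $m$ samples from each subgroup. Set $\zeta=k^{-1/4}$.
\FOR{each candidate $(f,g)$}
\STATE For each $j$, independently turn each sample into the symbol $+$ with probability $(W_j)_+$, the symbol $-$ with probability $(W_j)_-$, and the symbol $0$ otherwise.
\STATE Apply $U$ to the symbols of subgroup $a$ to get $U_{aj}$. Set $\hat S=\frac1k\sum_{a,j}U_{aj}$.
\STATE Set $\hat B=\sum_j|\hat\E W_j|$, where $\hat\E$ averages over all $km$ samples.
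\STATE Accept the candidate if $\hat S\le\eta+2\zeta$ and $\hat B\le2\zeta$.
\ENDFOR
\STATE \textbf{Return:} the accepted $\bar g$ with least empirical squared loss, or a constant if none is accepted.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume}, let $\calF$ be as above, and suppose that $f\in\calF$ has $\Suf_f\le\eta$. Let $f^\circ(X)=\E[Y|f(X)]$. With probability at least $1-1/k$, the output $\hat f$ of Algorithm~\ref{alg} satisfies
\[
\Suf_{\hat f}\le\eta+C\es,\qquad \calL(\hat f)\le\calL(f^\circ)+C\es^2\le\calL(f)+C\es^2 .
\]
\end{theorem}

The two lemmas and the theorem are proved in Appendix~\ref{app:upper}.

\subsection{The minimax gap}
When $|\calX|=d$, take $\calF$ to be all maps $\calX\to\{1/d,\dots,1\}$. This class induces every partition of $\calX$, and both $\Suf_f$ and $f^\circ$ depend on $f$ only through its partition. Theorem~\ref{thm:upper} then competes with every deterministic predictor. Together with Theorem~\ref{thm:lower}, it gives the following.

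\begin{corollary}\label{cor:minimax}
Assume \eqref{eq:assume} and $|\calX|=d$. Let $R$ be the infimum of all $r$ for which some learner achieves $\Suf_{\hat f}\le r$, with probability at least $2/3$, on every $\D$ with $\Suf^\star(\D)\le\eta$. Then $R-\eta\asymp\es$.
\end{corollary}

\begin{table}[h]
\centering
\caption{Order of the minimax excess $R-\eta$ under \eqref{eq:assume}, when $d\ge1/\psi$.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Bound on the best gap & General $k$ & $k\ge e^m$ (so $M=m^2$)\\
\midrule
$\eta\ge M^{-1/3}$ & $M^{-1/3}$ & $m^{-2/3}$\\
$M^{-2}\le\eta\le M^{-1/3}$ & $(\eta^2/M)^{1/5}$ & $(\eta/m)^{2/5}$\\
$\eta\le M^{-2}$ & $(\eta/M)^{1/3}$ & $(\eta/m^2)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Discussions}\quad
(a) The number of subgroups enters only through $\min\{m,\log k\}$. Beyond $k=e^m$, more subgroups change the excess by at most a constant factor.

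(b) Let $\eps\le\eta$ and $d\ge1/\eps$. Then $\es\le\eps$ is equivalent to $\rho(1/\eps)\le\eps$, and hence to $M\ge\eps^{-3}$. This in turn means
\[
m\ge\max\{\eps^{-3/2},\ \eps^{-3}/\log k\}.
\]

(c) For constant $d$ and $\eta$, the rate is $M^{-1/2}$, as for coins. The slower rates in Table~\ref{tab:rates} arise when fairness requires many score levels.

\section{Conclusion}
For finite input spaces and at least polynomially many subgroups, we determined the order of the excess sufficiency gap that limited samples per subgroup impose. The guarantee \eqref{eq:shui} can be replaced by $\eta+C\es$ at little cost in accuracy, and it cannot be replaced by anything below $\eta+c\,\es$.

\section*{Discussion on Limitations}
(1) The results require $k\ge(dm/\eta)^{C_0}$, and we have not optimized $C_0$ or the other constants. They do not determine the rate for fewer subgroups. (2) Algorithm~\ref{alg} takes $\eta$ as an input and enumerates exponentially many candidates. (3) We treat binary labels, equal subgroup weights and sample sizes, and predictors that do not see the subgroup. (4) The lower bound is a worst-case statement and does not contradict the empirical gains reported in \cite{shui}.

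\appendix

\section{Proof of the lower bound}\label{app:lower}

\subsection{Parameters and building blocks}
Let $c_0\le1/4$ be a small absolute constant, chosen before $C_0$. Set
\begin{gather*}
N=\max\{5,\lfloor\Ns\rfloor-2\},\qquad q=1/N,\qquad K=\min\{m,\lceil\log k\rceil\},\qquad h=\frac{e^{-4}}{mK},\\
\kappa=\max\{\sqrt{qh},h\},\qquad u=c_0\min\{1,\sqrt{\eta/b(N)}\},\qquad w=\kappa u .
\end{gather*}
Then $N+2\le d$ and $\Ns/2\le N\le5\Ns$. Since $h\asymp1/M$, we have $N\kappa\asymp b(N)$. By \eqref{eq:ratefacts},
\begin{equation}\label{eq:params}
Nw\asymp c_0\rho(N)\asymp c_0\es,\qquad Nuw\le Cc_0^2\eta,\qquad w\le N^{-2}.
\end{equation}
The implied constants do not depend on $c_0$. The last inequality holds for small $c_0$ because $\es\le5/N$.

We use the inputs $1,\dots,N+1$ and one more input $*$. For $1\le j\le N$, \emph{edge} $j$ joins the inputs $j$ and $j+1$. Put $\Delta=Nw/4$ and $r_j=1/4+j\Delta$ for $0\le j\le N+1$. All $r_j$ lie in $[1/4,3/4]$.

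For an edge $j$, let $G_j(\mu,t)$ be the measure on $\calX\times\{0,1\}$ that gives mass $\mu/2$ to each endpoint of the edge, with
\[
G_j(\mu,t)\{(j,1)\}=\frac{\mu r_{j-1}+t}{2},\qquad
G_j(\mu,t)\{(j+1,1)\}=\frac{\mu r_{j+1}-t}{2}.
\]
It is nonnegative when $|t|\le\mu/4$. Writing $\omega_j=\omega(j)$, we have
\begin{equation}\label{eq:res}
\res(G_j(\mu,t);\omega,v)=\frac\mu2\big[\omega_j(r_{j-1}-v)+\omega_{j+1}(r_{j+1}-v)\big]+\frac t2(\omega_j-\omega_{j+1}).
\end{equation}

The first lemma shows that a level set cannot make both kinds of terms in \eqref{eq:res} small. For $\omega\ge0$, define
\[
\|\omega\|=\sum_{x=1}^{N+1}\omega_x,\qquad
\alpha(\omega)=\inf_{\xi\in\R}\sum_{j=1}^N\big|\omega_j(j-1-\xi)+\omega_{j+1}(j+1-\xi)\big| .
\]

\begin{lemma}\label{lem:path}
For every $\omega\ge0$, we have $\|\omega\|\le5\alpha(\omega)+16\max_{1\le j\le N}|\omega_j-\omega_{j+1}|$.
\end{lemma}
\begin{proof}
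Fix $\xi$, and let $\alpha_\xi$ be the sum inside the infimum. Call edge $j$ far if $|j-\xi|\ge2$. For a far edge, the two coefficients have the same sign and absolute value at least $1$. So the endpoints of far edges have total weight at most $\alpha_\xi$.

The other edges are consecutive, and there are at most four of them. Since $N\ge5$, at most four inputs lie on no far edge, and each is within four steps of an endpoint of a far edge. Each such input has weight at most $\alpha_\xi+4\max_j|\omega_j-\omega_{j+1}|$. Add these bounds and take the infimum over $\xi$.
\end{proof}

\subsection{Two laws with matching moments}
In a hidden subgroup, an edge will have mass $q+\lambda$ and imbalance $\pm\tau(\lambda)$ for a random $\lambda\ge0$, where
\[
\tau(\lambda)=\begin{cases}\sqrt{q\lambda}/2&\text{if }h\le q\quad\text{(case I)},\\ (\lambda-w)/4&\text{if }h>q\quad\text{(case II)}.\end{cases}
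\]
Since $w\le q$, we have $|\tau(\lambda)|\le(q+\lambda)/4$ in both cases.

\begin{lemma}\label{lem:laws}
There are an absolute constant $C_1$, independent of $c_0$, and two laws for $\lambda$ on $[0,hK^2]$, called \emph{quiet} and \emph{loud}, such that:
\begin{enumerate}
\item[(a)] their moments agree up to order $K$;
\item[(b)] under both laws, $\E e^{m\lambda}\le C_1$, $\E\lambda e^{m\lambda}\le C_1q$ and $\E|\tau(\lambda)|e^{m\lambda}\le C_1w$;
\item[(c)] under the quiet law, $\E|\tau(\lambda)|e^{m\lambda}\le C_1uw$;
\item[(d)] the loud law has an atom of mass at least $1/C_1$ at a point $\lambda^\circ\le q$ with $|\tau(\lambda^\circ)|\ge w/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_0=\{0,u^2,1/2\}$ in case I and $Z_0=\{0,u,2u\}$ in case II. Let $Z=Z_0\cup\{1,4,\dots,K^2\}$, and define a signed measure on $Z$ by
\[
\nu(z)=\frac{(-1)^K(K!)^2u^2}{\prod_{z'\in Z\setminus\{z\}}(z-z')} .
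\]
This is a multiple of the divided difference on $K+3$ nodes. It therefore annihilates all polynomials of degree at most $K+1$.

For $z\in Z_0$, put $P(z)=\prod_{i\le K}(1-z/i^2)$. Then $1/6\le1-\pi^2/12\le P(z)\le1$ and
\[
\nu(z)=\frac{u^2}{P(z)\prod_{z'\in Z_0\setminus\{z\}}(z-z')} .
\]
Consequently,
\begin{align*}
\text{case I:}&\qquad \nu(0)=2,\qquad -\nu(u^2)\asymp1,\qquad \nu(1/2)\asymp u^2;\\
\text{case II:}&\qquad \nu(0)=1/2,\qquad -\nu(u)\asymp1,\qquad \nu(2u)\asymp1 .
\end{align*}
For the square nodes, use $i^2-z\ge i^2/2$ for $z\in Z_0$, together with
\[
\prod_{l\le K,\,l\ne i}|i^2-l^2|=\frac{(K-i)!\,(K+i)!}{2i^2},\qquad
\frac{(K!)^2}{(K-i)!\,(K+i)!}=\prod_{l=1}^i\Big(1-\frac{2l-1}{K+l}\Big)\le e^{-i^2/(2K)} .
\]
These give $|\nu(i^2)|\le16u^2i^{-4}e^{-i^2/(2K)}$.

Call the nodes $1,4,\dots,K^2$ \emph{outer}, and in case I also the node $1/2$. Call the remaining nodes \emph{inner}. Since $mh\le1/(2K)$,
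\begin{equation}\label{eq:outer}
\sum_{z\text{ outer}}|\nu(z)|\,(1+z)\,e^{mhz}\le Cu^2 .
\end{equation}
The positive and negative parts of $\nu$ have the same mass, which is of order $1$. Normalize each part and map $z$ to $\lambda=hz$. The quiet law is the positive part in case I and the negative part in case II. The loud law is the other part. This gives (a).

In case I we have $hu^2=w^2/q\le q$, and in case II we have $hu=w\le q$. So at the inner nodes, $\lambda\le2q$, $|\tau(\lambda)|\le w/2$ and $e^{m\lambda}\le2$. At the outer nodes, $|\tau(hz)|\le\kappa z$. By \eqref{eq:outer}, the outer nodes contribute at most $Cu^2$, $Chu^2\le Cq$ and $C\kappa u^2=Cuw$ to the three expectations in (b). This proves (b).

The only inner atom of the quiet law is a zero of $\tau$, which proves (c). For (d), take $\lambda^\circ=hu^2$ in case I and $\lambda^\circ=0$ in case II.
\end{proof}

\subsection{Hidden subgroups}
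For $\beta\in\{0,1\}$, call edge $j$ loud if $j\equiv\beta\pmod2$, and quiet otherwise. Let $\Pi_\beta$ be the product law under which each $\lambda_j$ has the corresponding law from Lemma~\ref{lem:laws} and each $\sigma_j$ is a uniform sign. Set
\[
t_j=\sigma_j\tau(\lambda_j),\qquad \Lambda=\sum_{j=1}^NG_j(q+\lambda_j,t_j),\qquad |\Lambda|=1+\sum_j\lambda_j ,
\]
where $|\Lambda|$ is the total mass.

Let $\tilde\Pi_\beta$ have density proportional to $|\Lambda|^m$ with respect to $\Pi_\beta$, and write $\tilde\E$ for expectation under it. A \emph{hidden subgroup in world $\beta$} has distribution $\Lambda/|\Lambda|$, with parameters drawn from $\tilde\Pi_\beta$. The reweighting cancels the normalization, so the marginal law of its $m$ samples is
\begin{equation}\label{eq:marginal}
\tilde\E\,(\Lambda/|\Lambda|)^{\otimes m}=\frac{\E_{\Pi_\beta}\Lambda^{\otimes m}}{\E_{\Pi_\beta}|\Lambda|^m}.
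\end{equation}

\begin{lemma}\label{lem:tv}
The laws \eqref{eq:marginal} for $\beta=0$ and $\beta=1$ are within $Nk^{-3}$ in total variation. They are equal if $K=m$.
\end{lemma}
\begin{proof}
\emph{Step 1: a bound for complex $\lambda$.} Let $\lambda\in\mathbb C$, $\mu=q+\lambda$ and $t=\pm\tau(\lambda)$. The two numbers $\mu/4\pm t$ are $(\sqrt q\pm\sqrt\lambda)^2/4$ in case I. In case II they are $(q-w+2\lambda)/4$ and $(q+w)/4$. In both cases, their moduli sum to at most $(q+|\lambda|)/2$. For $r\in[1/4,3/4]$, write
\[
r\mu+t=(r-\tfrac14)\mu+(\tfrac\mu4+t),\qquad (1-r)\mu-t=(\tfrac34-r)\mu+(\tfrac\mu4-t).
\]
The moduli of these two numbers sum to at most $q+|\lambda|$. Averaging over the two endpoints of the edge gives $\|G_j(\mu,t)\|_1\le q+|\lambda|$.

\emph{Step 2: changing one edge.} Fix $j$ and the parameters of all other edges. Put $Q=1+\sum_{i\ne j}\lambda_i\ge1$. Let $H(\lambda)$ be the average of $\Lambda^{\otimes m}$ over $\sigma_j$ when $\lambda_j=\lambda$.

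This is a vector-valued polynomial $\sum_{l\le m}H_l\lambda^l$. In case II this is immediate. In case I, $H$ is the even part of a polynomial of degree at most $2m$ in $\sqrt\lambda$. By Step 1,
\[
\|H(\lambda)\|_1\le(Q+|\lambda|)^m\le Q^me^{m|\lambda|}\qquad(\lambda\in\mathbb C).
\]
Cauchy's estimate on the circle $|\lambda|=l/m$ gives $\|H_l\|_1\le Q^m(em/l)^l$ for $l\ge1$. By Lemma~\ref{lem:laws}(a), and since $hK^2=e^{-4}K/m$,
\[
\|\E_{\rm quiet}H-\E_{\rm loud}H\|_1\le\sum_{K<l\le m}\|H_l\|_1(hK^2)^l\le Q^m\sum_{K<l\le m}e^{-3l}\le Q^mk^{-3}.
\]
Here the sum is empty if $K=m$, and otherwise $K\ge\log k$.

\emph{Step 3: changing all edges.} Pass from $\Pi_0$ to $\Pi_1$ by changing the law of one edge at a time. Let $J$ and $J'$ be the measures $\E\Lambda^{\otimes m}$ under two consecutive product laws. Step 2 gives
\[
\|J-J'\|_1\le k^{-3}\,\E Q^m\le k^{-3}\|J\|_1 .
\]
Their normalizations are within $\|J-J'\|_1/\|J\|_1\le k^{-3}$ in total variation, and they are equal if $K=m$. Sum over the $N$ steps.
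\end{proof}

\begin{lemma}\label{lem:tilt}
Under $\tilde\Pi_\beta$, the signs $\sigma_j$ are independent, uniform and independent of $(\lambda_j)_j$. Every edge has $\tilde\E|t_j|\le C_1w$, and every quiet edge has $\tilde\E|t_j|\le C_1uw$. Every loud edge has $\tilde\E\big[|t_j|/|\Lambda|\big]\ge c_1w$, where $c_1>0$ is absolute and independent of $c_0$.
\end{lemma}
\begin{proof}
The weight $|\Lambda|^m$ does not involve the signs, which gives the first claim. Given the other edges, the density of $\lambda_j$ with respect to its original law is
\[
\frac{(1+\lambda/Q)^m}{\E(1+\lambda/Q)^m}\in[1/C_1,\ e^{m\lambda}].
\]
Lemma~\ref{lem:laws}(b) and (c) now give the two upper bounds. They also give $\tilde\E\lambda_i\le C_1q$ for every $i$, so $\tilde\E Q\le1+C_1$.

For a loud edge, the atom $\lambda^\circ\le1$ has conditional probability at least $C_1^{-2}$. By Jensen's inequality,
\[
\tilde\E\frac{|t_j|}{|\Lambda|}\ge\frac{w}{4C_1^2}\,\tilde\E\frac1{Q+1}\ge\frac{w}{4C_1^2(2+C_1)} .\qedhere
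\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: the distribution.}
Let $\eta_0=100C_1Nuw$. By \eqref{eq:params}, $\eta_0\le\eta$ when $c_0$ is small. Let $p=\lfloor(\eta-\eta_0)k\rfloor\le k/4$. In world $\beta$, the $k$ subgroups are of three kinds.
\begin{itemize}
\item \emph{Padding:} $p$ subgroups concentrated on $(*,0)$ and $p$ concentrated on $(*,1)$.
\item \emph{Anchors:} for each edge $j$, $\lfloor k/(4N)\rfloor\ge k/(8N)$ subgroups with law $G_j(1,0)$.
\item \emph{Hidden:} the remaining $k'\ge k/4$ subgroups, drawn independently from $\tilde\Pi_\beta$. Write $t_{aj}$ for the value of $t_j$ in subgroup $a$.
\end{itemize}
By Lemma~\ref{lem:tv}, the marginal laws of the whole training set in the two worlds are within $Nk^{-2}\le1/k$ in total variation.

Define the signed measures $\Gamma_j=\frac1k\sum_{a\text{ hidden}}\operatorname{sign}(t_{aj})\D_a$. Let $\mathcal E_\beta$ be the event that
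\begin{equation}\label{eq:event}
\frac1k\sum_{a\text{ hidden}}\ \sum_{j\text{ quiet}}|t_{aj}|\le\frac{\eta_0}2,\qquad
\frac1k\sum_{a\text{ hidden}}\sum_j|t_{aj}|\le50C_1Nw,\qquad
\max_j\|\Gamma_j-\tilde\E\Gamma_j\|_\infty\le k^{-1/4}.
\end{equation}
By Lemma~\ref{lem:tilt} and Markov's inequality, each of the first two conditions fails with probability at most $1/50$. Each entry of $\Gamma_j$ has variance at most $1/k$. By Chebyshev's inequality, the third condition fails with probability at most $2d^2k^{-1/2}\le1/50$. Hence $\Pr(\mathcal E_\beta)\ge0.94$.

\paragraph{Step 2: (i) and (iii) hold on $\mathcal E_\beta$.}
For any predictor, the padding subgroups contribute exactly
\[
\frac pk\sum_s\omega^s(*)\big(v_s+(1-v_s)\big)=\frac pk
\]
to \eqref{eq:gap}. Consider a predictor whose level sets on the support are $\{*\}$ and the sets
\[
I_j=\{j,j+1\}\cap\{1,\dots,N+1\},\qquad 0\le j\le N+1,\quad j\equiv\beta\pmod 2 .
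\]
Apply \eqref{eq:res} with $\omega=\mathbf 1_{I_j}$ and $v=r_j$. Every anchor has residual zero. A hidden subgroup has residual $(t_{j+1}-t_{j-1})/(2|\Lambda|)$, where $t_i=0$ for $i\notin\{1,\dots,N\}$. Only quiet edges occur in these residuals, and each occurs twice.

Replacing $r_j$ by the pooled label rate of $I_j$ adds at most $|\sum_a\res(\D_a;\mathbf 1_{I_j},r_j)|$ to the sum of absolute residuals over $a$. So it at most doubles that sum. By \eqref{eq:event}, the gap is at most $p/k+\eta_0\le\eta$. This is (i).

Let $f_0(x)=r_x$ for $1\le x\le N+1$, and $f_0=1/2$ elsewhere. The mean distance from $f_0$ to the Bayes predictor is $1/2$ in a padding subgroup, at most $\Delta$ in an anchor, and at most $\Delta+\sum_j|t_{aj}|$ in a hidden subgroup. The average over subgroups is at most $p/k+\Delta+50C_1Nw\le\eta+C\es$. This is (iii).

\paragraph{Step 3: no predictor is good in both worlds.}
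For any randomized score $f$, define
\[
V_\beta(f)=\sum_s\Big[\alpha(\omega^s)+\max_{j\equiv\beta}|\omega^s_j-\omega^s_{j+1}|\Big],
\]
where the maximum is over edges. This quantity depends only on $f$, not on $\D$. Since $\sum_s\|\omega^s\|=N+1$, Lemma~\ref{lem:path} gives $V_0(f)+V_1(f)\ge N/16$. Therefore
\begin{equation}\label{eq:either}
\max\{V_0(f),V_1(f)\}\ge N/32 .
\end{equation}

Now fix $\omega\ge0$ and $v\in[0,1]$. By \eqref{eq:res} with $\xi=(v-1/4)/\Delta$,
\[
\frac1k\sum_{a\text{ anchor}}|\res(\D_a;\omega,v)|\ge\frac{\Delta}{16N}\,\alpha(\omega)=\frac w{64}\,\alpha(\omega).
\]
Averaging over the sign $\sigma_j$ removes all but one term from the residual of $\tilde\E\Gamma_j$:
\[
\res(\tilde\E\Gamma_j;\omega,v)=\frac{k'}{2k}\,\tilde\E\Big[\frac{|t_j|}{|\Lambda|}\Big](\omega_j-\omega_{j+1}).
\]
So on $\mathcal E_\beta$, for every loud edge $j$,
\[
\frac1k\sum_{a\text{ hidden}}|\res(\D_a;\omega,v)|\ge|\res(\Gamma_j;\omega,v)|\ge\frac{c_1w}8|\omega_j-\omega_{j+1}|-k^{-1/4}\|\omega\| .
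\]
Let $c_2=\min\{1/64,c_1/8\}$, and sum these bounds over $s$ in \eqref{eq:gap}. On $\mathcal E_\beta$, simultaneously for all $f$,
\begin{equation}\label{eq:alllower}
\Suf_f\ge\frac pk+c_2w\,V_\beta(f)-dk^{-1/4}.
\end{equation}

\paragraph{Step 4: conclusion.}
Let $\Pr_\beta$ denote probability in world $\beta$, over the distribution, the data and the randomness of the learner. By \eqref{eq:either} and the total variation bound in Step 1,
\[
\textstyle\Pr_0\big(V_0(\hat f)\ge N/32\big)+\Pr_1\big(V_1(\hat f)\ge N/32\big)\ge1-1/k .
\]
So for some $\beta$, the events $\mathcal E_\beta$ and $V_\beta(\hat f)\ge N/32$ hold together with probability at least $0.49-0.06>0.4$. The event $\mathcal E_\beta$ depends only on the parameters of the hidden subgroups. Hence there is a fixed $\D$, with parameters in $\mathcal E_\beta$, under which $V_\beta(\hat f)\ge N/32$ with probability at least $0.4$.

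When this happens, \eqref{eq:alllower} gives
\[
\Suf_{\hat f}\ge\eta+\Big(\frac{c_2}{32}-100C_1u\Big)Nw-\frac1k-dk^{-1/4}.
\]
Recall that $u\le c_0$, and take $c_0$ small enough that $100C_1c_0\le c_2/64$. By \eqref{eq:params}, the second term is then at least $2c\,\es$ for an absolute $c>0$. By \eqref{eq:assume} and \eqref{eq:ratefacts}, $1/k+dk^{-1/4}\le c\,\es$ when $C_0$ is large. This is (ii). \qed

\section{Proof of the upper bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:poly}}
\paragraph{Step 1: one variable.}
We use a Jackson-type kernel. Let $T_n$ be the Chebyshev polynomial. Since $n$ is odd, $T_n(t)/t$ is an even polynomial and $|T_n(t)|=|\sin(n\arcsin t)|$. Thus $|T_n(t)/t|\le\min\{n,1/t\}$ on $(0,1]$, and $|T_n(t)/t|\ge2n/\pi$ on $(0,1/n]$.

Let $\xi$ have a density $J(t)$ on $[0,1]$ proportional to $(T_n(t)/t)^4$. The normalizing constant lies between $(2/\pi)^4n^3$ and $4n^3/3$. Also $\int_0^1t\,(T_n(t)/t)^4\,dt\le n^2$. It follows that $J\ge n/9$ on $[0,1/n]$ and $\E\xi\le7/n$.

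Define $\varphi(x)=\int_0^x(x-t)J(t)\,dt$. This is an even polynomial of degree $4n-2$. On $[-1,1]$ it equals the convex function $\E(|x|-\xi)_+$. We claim that
\begin{equation}\label{eq:phi}
\frac{x^2}{|x|+\theta}\le\varphi(x)\le|x|\qquad(|x|\le1).
\end{equation}
The upper bound is clear. For the lower bound, take $x\ge0$ and consider three ranges.
\begin{itemize}
\item If $x\le1/n$, then $\varphi(x)\ge nx^2/18\ge x^2/\theta$.
\item If $1/n\le x\le14/n$, convexity gives $\varphi(x)\ge x/18$, while $x/(x+\theta)\le14/254<1/18$.
\item If $x\ge14/n$, then $\varphi(x)\ge x-7/n\ge x-\theta x/(x+\theta)=x^2/(x+\theta)$.
\end{itemize}

\paragraph{Step 2: two variables.}
Let $x_\pm=(\sqrt{p_+}\pm\sqrt{p_-})/\sqrt2\in[-1,1]$, so that $z=2x_+x_-$. Set $F=2\varphi(x_+)\varphi(x_-)$.

This is a polynomial of degree at most $2(4n-2)$ in $\sqrt{p_+}$ and $\sqrt{p_-}$, and it is even in each of them. So it is a polynomial of degree at most $4n-2$ in $(p_+,p_-)$. By \eqref{eq:phi},
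\[
|z|\ge F\ge\frac{z^2}{2(|x_+|+\theta)(|x_-|+\theta)}=\frac{z^2}{|z|+2\theta(|x_+|+|x_-|)+2\theta^2}.
\]
Finally, $|x_+|+|x_-|\le\sqrt{2(p_++p_-)}$ and $2\sqrt2<3$. \qed

\subsection{Proof of Lemma~\ref{lem:unbiased}}
Let $P=(P_+,P_-)$ be uniform on $\triangle$. Given $P$, let $\mathbf c=(c_+,c_-,c_0)$ be the counts of $m$ independent symbols. Define the Bernstein--Durrmeyer operator
\[
(\mathcal K\Phi)(p)=\E\big[\,\E[\Phi(P)|\mathbf c]\ \big|\ P=p\,\big].
\]
It is self-adjoint in $L^2$ of the uniform law, because $\langle\mathcal K\Phi,\Phi'\rangle=\E\big[\E[\Phi|\mathbf c]\,\E[\Phi'|\mathbf c]\big]$.

The posterior of $P$ is Dirichlet with parameters $\mathbf c+1$. Write $x^{(i)}$ and $(x)_i$ for rising and falling factorials. Then
\[
\E[P_+^iP_-^j|\mathbf c]=\frac{(c_++1)^{(i)}(c_-+1)^{(j)}}{(m+3)^{(i+j)}},\qquad
\E[(c_+)_i(c_-)_j|P=p]=(m)_{i+j}\,p_+^ip_-^j .
\]
So $\mathcal K$ maps a monomial of degree $l$ to $\chi_l$ times itself plus terms of lower degree, where $\chi_l=(m)_l/(m+3)^{(l)}$. On polynomials of degree at most $\ell$, it is therefore self-adjoint with smallest eigenvalue $\chi_\ell>0$. Since $m-i\ge m/2$ for $i<\ell$,
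\[
\chi_\ell^{-1}=\prod_{i=0}^{\ell-1}\Big(1+\frac{2i+3}{m-i}\Big)\le e^{2\ell(\ell+2)/m}\le e^{4\ell^2/m}.
\]
Let $\Phi=\mathcal K^{-1}F$ and $U(\mathbf c)=\E[\Phi(P)|\mathbf c]$. Then $U$ is unbiased for $F(p)$ at every $p$, and $\E U^2\le\|\Phi\|_2^2\le\chi_\ell^{-2}$. The marginal law of $\mathbf c$ is uniform on $\binom{m+2}2\le4m^2$ values. Hence $|U|\le2m/\chi_\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
For a candidate, let $p_{aj}^\pm=\E_{\D_a}(W_j)_\pm$ and $z_{aj}=p_{aj}^+-p_{aj}^-$. Put
\[
G=\frac1k\sum_{a,j}|z_{aj}|,\qquad S=\frac1k\sum_{a,j}F(p^+_{aj},p^-_{aj}),\qquad B=\sum_j|\E W_j| .
\]
By \eqref{eq:assume} and \eqref{eq:ratefacts}, we have $1/k\le\zeta\le\min\{\eta,\es^2\}$ and $\log k\ge64$.

\paragraph{Step 1: uniform estimation.}
Our choice of $n$ gives $n\ge\sqrt M/72$, so $\theta\le C/\sqrt M$. Also, either $\ell=2$ or $\ell\le\sqrt M/6$. In both cases $\ell\le m/2+1$ and $4\ell^2/m\le(\log k)/8$.

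By Lemma~\ref{lem:unbiased}, $\hat S$ is unbiased for $S$. It is an average of $k$ independent terms, each bounded by $2dmk^{1/8}$. Each $\hat\E W_j$, and the empirical loss $\hat\calL(\bar g)$, is an average of $k$ independent terms bounded by $1$.

There are at most $(d(k+1))^d$ candidates. By Hoeffding's inequality and a union bound, with probability at least $1-1/k$ every candidate satisfies
\[
\max\big\{|\hat S-S|,\ |\hat B-B|,\ |\hat\calL(\bar g)-\calL(\bar g)|\big\}\le Cdmk^{1/8}\sqrt{\frac{d\log k}k}\le\zeta .
\]
The last inequality uses \eqref{eq:assume}. We work on this event from now on.

\paragraph{Step 2: an accurate candidate is accepted.}
Take the predictor $f$ of the theorem, and let $g$ be $f^\circ$ rounded to the grid. The cells of the candidate $(f,g)$ are unions of level sets of $f$. By \eqref{eq:gap} and the triangle inequality, $G\le\Suf_f+1/k$ and $B\le1/k$. Lemma~\ref{lem:poly} gives $S\le G\le\eta+1/k$. So this candidate is accepted.

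Its predictor $\bar g$ is a function of $f$, so
\[
\calL(\bar g)=\calL(f^\circ)+\E(\bar g-f^\circ)^2\le\calL(f^\circ)+(\gamma+2/k)^2 .
\]
By \eqref{eq:cells}, $\calL(\hat f)\le\calL(\bar g)+2\zeta\le\calL(f^\circ)+C\es^2$. The inequality $\calL(f^\circ)\le\calL(f)$ holds because $f^\circ$ is a conditional expectation given $f$.

\paragraph{Step 3: every accepted candidate has a small gap.}
An accepted candidate has $S\le\eta+3\zeta\le4\eta$ and $B\le3\zeta$. In each subgroup $\sum_j(p^+_{aj}+p^-_{aj})\le1$, so
\[
\sum_j\Big(3\theta\sqrt{p^+_{aj}+p^-_{aj}}+2\theta^2\Big)\le3\theta\sqrt N+2\theta^2N\le Cb(N).
\]
Lemma~\ref{lem:poly} and the Cauchy--Schwarz inequality give $G^2\le S\,(G+Cb(N))$, that is, $G(G-S)\le CSb(N)$. Since $0\le S\le G$, this implies both $G-S\le Cb(N)$ and $(G-S)^2\le CSb(N)$. Hence
\[
G\le S+C\rho(N)\le\eta+C\es .
\]

It remains to compare $\Suf_{\bar g}$ with $G$. Let $\mu_{aj}=\D_a(X\in I_j)$ and $\mu_j=\frac1k\sum_a\mu_{aj}$, and discard the cells with $\mu_j=0$. The pooled label rate of $I_j$ is
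\[
v_j=\E[g(X)|X\in I_j]+\frac{\E W_j}{\mu_j}.
\]
Since $g$ varies by at most $\gamma$ on $I_j$,
\[
|\res(\D_a;\mathbf 1_{I_j},v_j)|\le|z_{aj}|+\mu_{aj}\Big(\gamma+\frac{|\E W_j|}{\mu_j}\Big).
\]
Summing over $j$ and averaging over $a$ gives $\Suf_{\bar g}\le G+\gamma+B\le\eta+C\es$. By Step 2 some candidate is accepted, so this bound applies to $\hat f$. \qed

\end{document}
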